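# UNIQUENESS OF MULTIDIMENSIONAL INDEPENDENT COMPONENT ANALYSIS USING A MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multidimensional independent component analysis (MICA) splits a random vector linearly into independent tuples, here all of one size. A theorem of Theis states that the splitting is unique up to blockwise permutation and scaling under three assumptions: the sources have a finite, positive definite covariance, no source tuple is normal, and each block of the inverse mixing matrix is invertible or zero. We give a short, self-contained proof. The linear combination of the sources that is farthest from normal, in a suitable sense, cannot be split into two nonzero independent combinations. It therefore lies in a single tuple of each splitting, and linear algebra does the rest. Under the same covariance and matrix assumptions, the proof also allows one normal tuple.

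## 1. INTRODUCTION

In multidimensional blind source separation one observes a mixture $\mathbf X=\mathbf{AS}$ and wants to recover the sources $\mathbf S$. The MICA model of Cardoso [1] assumes that the sources fall into mutually independent tuples, with arbitrary dependence inside each tuple. Separation by this criterion makes sense only if independence determines the tuples. For tuples of equal size, Theis [16, Theorem 3.1] proved that it does, under the assumptions repeated in theorem 3.1 below. His proof derives and solves a differential equation for characteristic functions.

In this note we prove the same theorem by maximizing one function. The analysis consists of the second-order expansion of a characteristic function at the origin, the extreme value theorem and one triangle inequality. No characterization theorem for the normal law is quoted. Section 2 fixes notation. Section 3 states the theorem, compares the available proofs and gives the new one.

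## 2. MULTIDIMENSIONAL ICA

Fix $m,n\in\mathbb N$. We cut an $mn$-dimensional random vector $\mathbf S$ into consecutive $m$-tuples $\mathbf S_1,\dots,\mathbf S_n$, and an $mn\times mn$ matrix $\mathbf B$ into $m\times m$ blocks $\mathbf B_{rs}$. As in [16], $\mathbf S$ is *$m$-independent* if its tuples are mutually independent, and $\mathbf B$ is *$m$-admissible* if each of its blocks is invertible or zero.

Constants count as normal. A random vector is normal exactly when all linear combinations of its components are. We regard centered, square integrable real random variables as vectors in $L^2$, with $\|Y\|^2=E(Y^2)$. Independent ones are orthogonal.

## 3. INDETERMINACIES

Let $\Pi$ be the group of $mn\times mn$ matrices with exactly one nonzero block in each block row and each block column, these blocks being invertible. If $\mathbf A\in\Pi$, the tuples of $\mathbf{AS}$ are linear images of distinct tuples of $\mathbf S$. So matrices in $\Pi$ preserve $m$-independence, which is the easy half of the theorem.

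### 3.1 The uniqueness theorem

**Theorem 3.1** (Theis [16]). *Suppose that the $mn$-dimensional random vector $\mathbf S$ is $m$-independent and square integrable, that its covariance is positive definite, and that none of $\mathbf S_1,\dots,\mathbf S_n$ is normal. Let $\mathbf A\in\mathrm{Gl}(mn,\mathbb R)$ have an $m$-admissible inverse. Then $\mathbf{AS}$ is $m$-independent exactly when $\mathbf A\in\Pi$.*

Comon [2] obtained the case $m=1$ from the Darmois–Skitovich theorem. Theis [15] treated general $m$ through its multivariate form, due to Ghurye and Olkin [8]. These deductions are short because the quoted theorem does the work. Its usual proof combines finite differences with a result such as Marcinkiewicz's theorem; see [6] for a recent account of the scalar case. The more general structure theorems of Gutch and Theis [10] and Courtade [3] likewise contain the difficulty. In particular, the picture used below, in which only a normal part lies outside what two independent splittings share, appears in [3, Theorem 1].

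The direct proof in [16] differentiates the factorized characteristic function twice and separates variables. It then solves the resulting differential equation with a local complex logarithm, and rules out zeros in order to continue the solution to the whole space. Our proof needs none of these steps.

We follow instead the projection pursuit idea of maximizing non-normality and removing the component found, which goes back to Donoho [5], Huber [11], and Delfosse and Loubaton [4]. The closest recent work is by Laplante, Ambroise and Humbert [14] and by Jha, Besserve and Buchholz [12]. They carry out this idea for $m=1$ and finite variances, using the Wasserstein distance to the normal law. The strict inequality they need, due to Johnson and Samworth [13], rests on optimal couplings and an analysis of the case of equality.

Our measure of non-normality is the quotient that defines the Fourier metric of Gabetta, Toscani and Wennberg [7]. Its subadditivity is well known from work on the central limit theorem [9]. The step taken here is to maximize this quotient over all linear combinations of the sources, of every variance. At a maximizer, strictness comes from the inequality $e^{-x}<1$ for $x>0$, so there is no case of equality to analyze.

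### 3.2 Proof

**Lemma 3.2.** *Let $K$ be a finite-dimensional vector space of centered, square integrable real random variables, not all normal. Then some nonzero $Y\in K$ is not a sum of two independent nonzero elements of $K$.*

*Proof.* For $Y\in K\setminus\{0\}$ put

$$\varphi(Y):=E(e^{iY}),\qquad \gamma(Y):=e^{-\|Y\|^2/2},\qquad \delta(Y):=\frac{|\varphi(Y)-\gamma(Y)|}{\|Y\|^2}.$$

The function $\delta$ is continuous. It tends to $0$ at infinity, because its numerator is at most $2$. It tends to $0$ at the origin, because $\varphi(Y)$ and $\gamma(Y)$ both equal $1-\frac12\|Y\|^2+o(\|Y\|^2)$. It does not vanish identically, since otherwise $E(e^{itY})=e^{-t^2\|Y\|^2/2}$ for all $t\in\mathbb R$ and $Y\in K$, and every $Y$ would be normal. Hence $\delta$ attains a maximum $M>0$ at some $Y\neq0$.

Suppose that $Y=Y_1+Y_2$ with $Y_1,Y_2\in K$ independent and nonzero. Write $\varphi_k:=\varphi(Y_k)$ and $\gamma_k:=\gamma(Y_k)$. Independence gives $\varphi(Y)=\varphi_1\varphi_2$ and $\|Y\|^2=\|Y_1\|^2+\|Y_2\|^2$, so also $\gamma(Y)=\gamma_1\gamma_2$. Since $|\varphi_2|\le1$ and $0<\gamma_1<1$,

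$$M\|Y\|^2=\bigl|(\varphi_1-\gamma_1)\varphi_2+\gamma_1(\varphi_2-\gamma_2)\bigr|\le M\|Y_1\|^2+\gamma_1M\|Y_2\|^2<M\|Y\|^2,$$

which is impossible. □

The expansion of $\varphi$ used here is the textbook one. To verify it, write $Y=\mathbf t^\top\mathbf Z$, where the components of $\mathbf Z$ form an orthonormal basis of $K$, so that $\|Y\|=|\mathbf t|$. As $|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)$, the remainder is at most $|\mathbf t|^2E\min(|\mathbf Z|^2,|\mathbf t||\mathbf Z|^3)$. This is $o(|\mathbf t|^2)$ by dominated convergence.

*Proof of theorem 3.1.* We may assume that $\mathbf S$ is centered. Let $\mathbf X:=\mathbf{AS}$ be $m$-independent, and put $\mathbf B:=\mathbf A^{-1}$. Since the covariance is positive definite, the components of $\mathbf S$ form a basis of their span $H\subset L^2$, and so do those of $\mathbf X$. Let $U_r$ and $V_s$ be the spans of the components of $\mathbf S_r$ and $\mathbf X_s$. Then

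$$H=U_1\oplus\dots\oplus U_n=V_1\oplus\dots\oplus V_n,$$

and in each sum the summands are $m$-dimensional and mutually independent, hence orthogonal.

Cancel the summands that occur in both sums. The remaining $U_r$ and the remaining $V_s$ add up to the same space $K$, the orthogonal complement of the cancelled summands. We claim that

$$\text{every element of }K\text{ is normal.}\tag{1}$$

Otherwise take $Y\in K$ from lemma 3.2, and decompose it along the remaining $U_r$. A nonzero term is independent of the sum of the other terms, so that sum is zero. Thus $Y$ lies in a single remaining $U_r$, and for the same reason in a single remaining $V_s$. So for some nonzero $\mathbf u\in\mathbb R^m$,

$$Y=\mathbf u^\top\mathbf S_r=\sum_k\mathbf u^\top\mathbf B_{rk}\mathbf X_k\in V_s .$$

This forces $\mathbf u^\top\mathbf B_{rk}=0$ for all $k\ne s$. These blocks are singular, hence zero by admissibility. Therefore $U_r\subset V_s$, and $U_r=V_s$ by dimension. But then this summand would have been cancelled, which proves (1).

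By (1), any remaining $U_r$ comes from a normal tuple, so none remains. Hence the $V_s$ are the $U_r$ in some order. If $V_s=U_r$, the components of $\mathbf X_s$ and of $\mathbf S_r$ are two bases of one space, so $\mathbf A_{sr}$ is invertible and $\mathbf A_{sk}=0$ for $k\neq r$. Thus $\mathbf A\in\Pi$. The converse was shown at the start of this section. □

### 3.3 Normal tuples

Whether all normal tuples must be excluded is left open in [16]. The answer can also be deduced from [3], but it is immediate from (1), whose proof did not use non-normality of the tuples.

**Corollary 3.3.** *Let $\mathbf S$ be $m$-independent and square integrable with positive definite covariance. The conclusion of theorem 3.1 holds for every $\mathbf A$ with $m$-admissible inverse if and only if at most one tuple of $\mathbf S$ is normal.*

*Proof.* Let at most one tuple be normal, and let $\mathbf{AS}$ be $m$-independent. By (1), at most one $U_r$ survives the cancellation. If one did, exactly one $V_s$ would survive too, and $U_r=K=V_s$ would have been cancelled. So none survives, and $\mathbf A\in\Pi$ as before.

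Conversely, let two tuples be normal, say $\mathbf S_1$ and $\mathbf S_2$, with covariances $\Sigma_1$ and $\Sigma_2$. Define $\mathbf X=\mathbf{AS}$ by

$$\mathbf X_{1}:=\tfrac1{\sqrt2}\bigl(\Sigma_1^{-1/2}\mathbf S_1+\Sigma_2^{-1/2}\mathbf S_2\bigr),\qquad \mathbf X_{2}:=\tfrac1{\sqrt2}\bigl(\Sigma_1^{-1/2}\mathbf S_1-\Sigma_2^{-1/2}\mathbf S_2\bigr),$$

and $\mathbf X_r:=\mathbf S_r$ for $r>2$. The pair $(\mathbf X_1,\mathbf X_2)$ is a function of $(\mathbf S_1,\mathbf S_2)$ and is jointly normal with identity covariance, so $\mathbf X$ is $m$-independent. Each block of $\mathbf A^{-1}$ is $0$, $\mathbf I$ or $\pm\Sigma_r^{1/2}/\sqrt2$ with $r\in\{1,2\}$. So $\mathbf A^{-1}$ is $m$-admissible, yet $\mathbf A\notin\Pi$. □

## 4. CONCLUSION

We have proved the uniqueness theorem of [16], under its original hypotheses, from a single lemma about scalar random variables. The lemma does not involve the block structure, and admissibility enters only once, to pass from a shared variable to a shared tuple. The argument does use finite variances, which the theorem assumes, so it does not replace the Darmois–Skitovich approach for sources without second moments.
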